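# A Short Proof of the Existence of Strict Optimal Controls for Long-term Average Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A short proof is given of a theorem of Dufour and Stockbridge on constrained long-term average control of martingale problems with free initial distribution. The theorem yields an optimal strict feedback control under their conditions on the generator, provided that the cost has compact level sets and dominates the generator, the associated linear program has finite value, and a convexity condition holds. Earlier proofs quote an existence theorem for stationary relaxed solutions and a selection theorem. Here the control is selected by taking a minimum, and the optimal process is built from Strassen's theorem on convex order in $\mathbb R^d$ and one $L^1$ estimate. No tightness argument on path space is needed.**

## I. Introduction

A process $X$ with state space $E$ is to be steered, by controls from a space $U$, so that the average of a cost rate $c$ over a long horizon is as small as possible. In the relaxed form of the problem, the control at time $s$ is a probability measure $\Lambda_s$ on $U$. The quantity to be minimized is

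$$J(X,\Lambda)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\!\!\int_U c(X(s),u)\,\Lambda_s(du)\,ds. \tag{1}$$

The dynamics are described by a generator $A$, through the requirement that

$$f(X(t))-f(X(0))-\int_0^t\!\!\int_U Af(X(s),u)\,\Lambda_s(du)\,ds \tag{2}$$

be a martingale for each test function $f$. Finitely many other averages are subject to budget constraints. One would like an optimum in which $\Lambda_s$ is the point mass at $u^*(X(s))$ for some function $u^*$.

Dufour and Stockbridge [4, Theorem 2.3], [5] proved that such an optimum exists under Conditions 1.1, 1.2 and 3.2 below, when the associated linear program has finite value. Their convexity condition adapts that of Haussmann and Lepeltier [8], and Kurtz and Stockbridge [12] later treated singular controls. The argument has two substantial inputs. One is an extension of the selection theorem [8, Theorem A.9]. The other is the equivalence of the control problem with a linear program [10], which rests on the existence theorem for stationary relaxed solutions in [11]. That theorem descends from Echeverría's criterion [6], [7, Theorem 4.9.17], by way of [14], [2] and [1].

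This paper proves the theorem of [4], under the same hypotheses, without quoting either input. Three changes shorten the argument.

1. The strict control is selected before any process is constructed. Only an uncontrolled martingale problem then has to be solved.
2. Test functions are handled finitely many at a time. The approximating Markov chain then comes directly from Strassen's theorem on two measures in $\mathbb R^d$ [15]. This replaces the extension and representation of a positive functional in the earlier proofs.
3. The martingale property is encoded in one inequality, (10) below, which involves the process only through bounded continuous functions at finitely many times. It therefore survives convergence of finite-dimensional distributions. This removes the need for tightness in the Skorokhod topology, and for passing to the limit in time integrals of unbounded, discontinuous functions.

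Several ideas are borrowed. The convexity inequality (8), the use of chains satisfying (7), and the embedding of $E$ by test functions come from the proofs of Echeverría's criterion cited above. For continuity in probability of stationary solutions, compare [3]. The barycenter argument is that of [8] and [5]. Selection by least preimages in a Cantor set is classical; see [13, Section I.4]. What is new, as far as we know, is the construction of the process by means of items 2 and 3.

Section I-A states the model and Section I-B solves the linear program. Section II constructs stationary solutions. Section III selects the control and proves the theorem, and Section IV relates the convexity condition to familiar models.

### A. Formulation

Let $E$ and $U$ be complete, separable metric spaces. We write $C(S)$, $\overline C(S)$ and $\mathscr P(S)$ for the continuous functions, the bounded continuous functions and the Borel probability measures on a space $S$.

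**Dynamics.** The generator is a linear map $A:\mathscr D\subset\overline C(E)\to C(E\times U)$ with the following properties.

*Condition 1.1:*

(i) $1\in\mathscr D$ and $A1=0$.

(ii) For some continuous $\psi\ge1$ and constants $a_f$, one has $|Af|\le a_f\psi$ on $E\times U$ for all $f\in\mathscr D$.

(iii) For some sequence $\{f_k\}\subset\mathscr D$, every pair $(f,Af/\psi)$, $f\in\mathscr D$, lies in the bounded pointwise closure of the linear span of the pairs $(f_k,Af_k/\psi)$.

(iv) Each operator $f\mapsto Af(\cdot,u)$ is a pre-generator in the sense of [11].

(v) $\mathscr D$ is an algebra that separates the points of $E$.

By the definition of a pre-generator, for each $(x,u)$ there are numbers $\ell_n\ge0$ and measures $q_n\in\mathscr P(E)$ such that $Af(x,u)=\lim_n\ell_n\int(f(y)-f(x))\,q_n(dy)$ for all $f\in\mathscr D$. We use (iv) only through the consequence

$$Af(x,u)\ge0\quad\text{whenever } f \text{ attains its minimum at } x. \tag{3}$$

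Note also that the $f_k$ separate points. Indeed, the relation $f(x)=f(y)$ is preserved by linear combinations and pointwise limits, so by (iii) it would pass from the $f_k$ to all of $\mathscr D$.

A *relaxed solution* is an $E\times\mathscr P(U)$-valued process $(X,\Lambda)$, progressively measurable for some filtration, such that (2) is a martingale in that filtration for every $f\in\mathscr D$. The law of $X(0)$ is not prescribed.

**Cost Criterion.** The cost rate $c:E\times U\to(-\infty,\infty]$ is lower semi-continuous and bounded below. After adding a constant, we take $c\ge0$.

*Condition 1.2:* The sets $\{c\le r\}$, $r>0$, are compact, and for some $a,b>0$ and $0<\beta<1$,

$$\psi\le a+b\,c^\beta. \tag{4}$$

**Constraints.** Let $F_1,\dots,F_m:E\times U\to[0,\infty]$ be lower semi-continuous, and let $\lambda_1,\dots,\lambda_m\in[0,\infty)$. A relaxed solution is *admissible* if

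$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\!\!\int_U F_i(X(s),u)\,\Lambda_s(du)\,ds\le\lambda_i,\qquad 1\le i\le m. \tag{5}$$

*Remark 1.3:* These are the hypotheses of [4], with two misprints resolved. The displayed criteria there contain a factor $e^{-\alpha s}$ that is absent from the linear program; the long-term average problem is the case $\alpha=0$. The set on which the bound in (ii) holds is left undefined there, and we take it to be $E\times U$.

### B. Linear Programming Formulation

Consider the linear program

$$\begin{cases}\text{Minimize} & \int c\,d\mu\quad\text{over }\mu\in\mathscr P(E\times U)\\ \text{subject to} & \int Af\,d\mu=0,\quad f\in\mathscr D,\\ & \int F_i\,d\mu\le\lambda_i,\quad 1\le i\le m,\end{cases} \tag{6}$$

and denote its value by $v$. By (4), every $Af$ is integrable under a measure of finite cost. We need only the easy half of the equivalence in [10], and we include the usual argument.

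**Proposition 1.4:** *Assume Conditions 1.1 and 1.2, and let $v<\infty$. Then (6) has an optimal measure, and $J(X,\Lambda)\ge v$ for every admissible $(X,\Lambda)$.*

*Proof:* Suppose that $\mu_n\in\mathscr P(E\times U)$ satisfy

$$\sup_n\int c\,d\mu_n<\infty,\qquad \int Af\,d\mu_n\to0\ \ (f\in\mathscr D),\qquad\limsup_n\int F_i\,d\mu_n\le\lambda_i.$$

The level sets of $c$ are compact, so a subsequence converges weakly to some $\mu$. By (4), each continuous function $Af$ is bounded in $L^{1/\beta}(\mu_n)$ uniformly in $n$. It is thus uniformly integrable, and $\int Af\,d\mu=0$. By lower semi-continuity, $\mu$ is feasible and $\int c\,d\mu\le\limsup_n\int c\,d\mu_n$.

Applied to a minimizing sequence, this gives an optimal measure. Next let $(X,\Lambda)$ be admissible with finite cost. For large $n$, take $\mu_n$ to be the occupation measure

$$\mu_n(B)=\frac1n\,\mathbb E\int_0^n\!\!\int_U 1_B(X(s),u)\,\Lambda_s(du)\,ds.$$

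The martingale property gives $|\int Af\,d\mu_n|\le2\|f\|_\infty/n$, so the first paragraph applies and yields $v\le J(X,\Lambda)$. ∎

## II. Existence of a Stationary Solution

This section proves the form of Echeverría's criterion that we need. It involves no controls. Throughout, $\mathscr D\subset\overline C(E)$ is an algebra containing $1$ and a point-separating sequence $\{f_k\}$. We fix $\nu\in\mathscr P(E)$ and write $\|\cdot\|$ for the norm of $L^1(\nu)$. The operator $L$ is a linear map from $\mathscr D$ to the real Borel functions on $E$.

*Condition 2.1:* For every $f\in\mathscr D$:

(i) $Lf\in L^1(\nu)$ and $\int Lf\,d\nu=0$;

(ii) $Lf(x)\ge0$ whenever $f$ attains its minimum at $x$.

We use Strassen's theorem [15, Theorem 8] in the following form.

> Let $\rho,\rho'\in\mathscr P(\mathbb R^d)$ have finite first moments, and suppose that $\int\varphi\,d\rho\le\int\varphi\,d\rho'$ for all convex $\varphi:\mathbb R^d\to\mathbb R$. Then there is a transition function $Q$ on $\mathbb R^d$ with $\rho Q=\rho'$ and $\int z\,Q(y,dz)=y$ for $\rho$-a.e. $y$.

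**Lemma 2.2:** *Assume Condition 2.1. For each $h>0$ and each finite set $S\subset\mathscr D$, there is a transition function $P$ on $E$ such that $\nu P=\nu$ and*

$$P(f-hLf)=f\quad\nu\text{-a.e.},\qquad f\in S. \tag{7}$$

*Proof:* Let $\mathbf f:E\to\mathbb R^d$ be the vector formed by the elements of $S$, and let $B$ be a closed ball containing its range. Let $\varphi$ be a polynomial that is convex on $B$. For fixed $x$, the function $\varphi(\mathbf f)-\nabla\varphi(\mathbf f(x))\cdot\mathbf f$ belongs to $\mathscr D$ and attains its minimum at $x$. Hence $\nabla\varphi(\mathbf f(x))\cdot L\mathbf f(x)\le L(\varphi\circ\mathbf f)(x)$. Integration gives

$$\int\nabla\varphi(\mathbf f)\cdot L\mathbf f\,d\nu\le0. \tag{8}$$

This extends to every smooth convex $\varphi$. Indeed, $\varphi+\varepsilon|\cdot|^2$ is a limit in $C^2(B)$ of polynomials, which are eventually convex on $B$, and we may then let $\varepsilon\to0$.

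Put $\mathbf y=\mathbf f-hL\mathbf f$. Since $\varphi(\mathbf y)\ge\varphi(\mathbf f)-h\nabla\varphi(\mathbf f)\cdot L\mathbf f$, inequality (8) gives

$$\int\varphi(\mathbf f)\,d\nu\le\int\varphi(\mathbf y)\,d\nu$$

for smooth convex $\varphi$. The same holds for maxima of finitely many affine functions, by mollification, and then for all convex $\varphi$, by monotone convergence. Strassen's theorem therefore applies to the laws $\rho$ of $\mathbf f$ and $\rho'$ of $\mathbf y$ under $\nu$.

Let $Q$ be the resulting transition function, and let $R(z,\cdot)$ be a regular conditional distribution of $\nu$ given $\mathbf y=z$. Set

$$P(x,\cdot)=\int R(z,\cdot)\,Q(\mathbf f(x),dz).$$

Then $\nu P=\rho QR=\rho'R=\nu$. For $\rho'$-a.e. $z$, the measure $R(z,\cdot)$ is carried by $\{\mathbf y=z\}$. Thus $P\mathbf y(x)=\int z\,Q(\mathbf f(x),dz)=\mathbf f(x)$ for $\nu$-a.e. $x$. ∎

**Theorem 2.3:** *Under Condition 2.1 there is a stationary $E$-valued process $X$ with marginal law $\nu$, progressively measurable for a filtration $\{\mathscr F_t\}$, such that*

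$$f(X(t))-f(X(0))-\int_0^tLf(X(s))\,ds$$

*is an $\{\mathscr F_t\}$-martingale for every $f\in\mathscr D$.*

*Proof:* The map $\Phi=(f_k)_k:E\to\mathbb R^{\mathbb N}$ is continuous and injective. By the Lusin–Souslin theorem [9, Corollary 15.2], an injective Borel map between Polish spaces is a Borel isomorphism onto a Borel set. So $\Phi$ has a Borel left inverse $\Psi:\mathbb R^{\mathbb N}\to E$.

Every Borel function on $E$ is therefore a Borel function of $\Phi$, and $\Phi$ takes values in a compact product of intervals. By the Stone–Weierstrass theorem, polynomials in the $f_k$ are dense in $L^1(\nu)$. In particular, $\mathscr D$ is dense in $L^1(\nu)$.

*Step 1: An estimate for jump processes.* Take $P$ from Lemma 2.2. Let $Y^{h,S}$ start with law $\nu$ and jump according to $P$ at the times of a Poisson process of rate $1/h$. This is a stationary Markov process with semigroup $T_t=e^{t(P-I)/h}$. Both $P$ and $T_t$ are contractions of $L^1(\nu)$.

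For $f\in S$, relation (7) gives

$$Pf-f=hPLf,\qquad T_tf-f=\int_0^tT_rPLf\,dr.$$

Consequently $\|T_rPg-g\|\le\|Pg-g\|+\|T_rg-g\|\le(h+r)\|Lg\|$ for $g\in S$. Now write $T_rPLf-g=T_rP(Lf-g)+(T_rPg-g)$ and integrate over $r\in[0,t]$. This yields

$$\|T_tf-f-tg\|\le t\|Lf-g\|+t(h+t)\|Lg\|,\qquad f,g\in S. \tag{9}$$

*Step 2: Passage to the limit.* Direct the pairs $(h,S)$ by letting $h$ decrease to $0$ and $S$ increase to $\mathscr D$. For each $n$, the laws on $E^n$ with all marginals equal to $\nu$ form a weakly compact set. By Tychonoff's theorem, there is a subnet along which all finite-dimensional distributions of $Y^{h,S}$ converge. The limits are consistent and shift invariant. By Kolmogorov's theorem, they are the distributions of a stationary process $Y$ with marginal $\nu$.

Put $\mathscr F_s=\sigma(Y(r):r\le s)$. We claim that

$$\Big|\mathbb E\big[H\{f(Y(s+t))-f(Y(s))-t\,g(Y(s))\}\big]\Big|\le t\|Lf-g\|+t^2\|Lg\| \tag{10}$$

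for all $f,g\in\mathscr D$, all $s,t\ge0$, and all $\mathscr F_s$-measurable $H$ with $|H|\le1$.

First let $H$ be a continuous function, bounded by $1$, of the states at finitely many times in $[0,s]$. By the Markov property, the left side of (10) computed for $Y^{h,S}$ is at most the left side of (9). The integrand is a bounded continuous function of finitely many states, so (10) follows in the limit. A general $H$ is an $L^1$ limit of such variables, and the expression in braces is bounded. This proves the claim.

*Step 3: A progressive version.* By stationarity, and by (10) with $g=0$,

$$\mathbb E\big[\{f(Y(s+t))-f(Y(s))\}^2\big]=-2\,\mathbb E\big[f(Y(s))\{f(Y(s+t))-f(Y(s))\}\big]\le2t\|f\|_\infty\|Lf\|.$$

Let $t_j=2^{-j}\lfloor2^jt\rfloor$. Since $\sum_j(t-t_j)<\infty$, it follows that $\Phi(Y(t_j))\to\Phi(Y(t))$ almost surely, for each $t$. Define

$$X(t)=\Psi\Big(\limsup_{j\to\infty}\Phi(Y(t_j))\Big),$$

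with the upper limit taken in each coordinate. The step processes $t\mapsto Y(t_j)$ are progressively measurable, and hence so is $X$. Moreover $X(t)=Y(t)$ almost surely for each $t$. Thus $X$ is stationary with marginal $\nu$, and (10) holds with $X$ in place of $Y$.

*Step 4: The martingale property.* Fix $f\in\mathscr D$, $s\ge0$ and an $\mathscr F_s$-measurable $H$ with $|H|\le1$. Put $\theta(r)=\mathbb E[Hf(X(r))]$ for $r\ge s$. By (10) with $g=0$, the function $\theta$ is Lipschitz. For any $g\in\mathscr D$ and $r\ge s$, (10) also gives

$$\limsup_{t\downarrow0}\Big|\frac{\theta(r+t)-\theta(r)}t-\mathbb E[H\,Lf(X(r))]\Big|\le2\|Lf-g\|.$$

Since $\mathscr D$ is dense in $L^1(\nu)$, the right derivative of $\theta$ at $r$ is $\mathbb E[H\,Lf(X(r))]$. A Lipschitz function is the integral of its derivative. Because $\mathbb E|Lf(X(r))|=\|Lf\|<\infty$, Fubini's theorem gives

$$\mathbb E\Big[H\Big\{f(X(t))-f(X(s))-\int_s^tLf(X(r))\,dr\Big\}\Big]=0,\qquad t\ge s.$$

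This is the martingale property. ∎

## III. Existence of a Strict Optimal Control

We return to the control problem. Write

$$G=(c,F_1,\dots,F_m),\qquad\Theta=(Af_k)_{k\in\mathbb N}.$$

With vectors compared coordinatewise, define

$$\mathscr K(x)=\big\{(z,w)\in\mathbb R^{m+1}\times\mathbb R^{\mathbb N}:\ G(x,u)\le z\text{ and }\Theta(x,u)=w\text{ for some }u\in U\big\}.$$

We first show that the control $u$ in this definition can be chosen measurably.

**Lemma 3.1:** *Under Conditions 1.1 and 1.2 there is a Borel map $\sigma:E\times\mathbb R^{m+1}\times\mathbb R^{\mathbb N}\to U$ such that, whenever $(z,w)\in\mathscr K(x)$, the control $u=\sigma(x,z,w)$ satisfies $G(x,u)\le z$ and $\Theta(x,u)=w$.*

*Proof:* For $j\ge1$, the projection $U_j$ of $\{c\le j\}$ to $U$ is compact. If nonempty, it is a continuous image of a Cantor set placed in $[2j,2j+1]$, by [9, Theorem 4.18]. We obtain a closed set $C\subset[0,\infty)$ and a continuous map $\gamma:C\to U$ whose range contains every $U_j$. Let

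$$\tau(x,z,w)=\inf\{t\in C:\ G(x,\gamma(t))\le z,\ \Theta(x,\gamma(t))=w\}.$$

This is finite exactly when $(z,w)\in\mathscr K(x)$.

Since $G$ is lower semi-continuous and $\Theta$ is continuous, the conditions in braces define a closed set of quadruples $(x,z,w,t)$. Hence a finite infimum is attained. Also $\{\tau\le r\}$ is closed, being the projection of a closed set along the compact factor $[0,r]$. So $\tau$ is Borel. Take $\sigma=\gamma\circ\tau$ on $\{\tau<\infty\}$, and let $\sigma$ be constant elsewhere. ∎

A *strict feedback solution* is a pair $(X,u)$, with $u:E\to U$ Borel, such that $\Lambda_s=\delta_{u(X(s))}$ makes $(X,\Lambda)$ a relaxed solution. The remaining hypothesis of [4] is the following.

*Condition 3.2:* The set $\mathscr K(x)$ is closed and convex for every $x\in E$.

**Theorem 3.3** (Dufour and Stockbridge)**:** *Assume Conditions 1.1, 1.2 and 3.2, and suppose that (6) has a feasible measure of finite cost. Then there is an admissible strict feedback solution $(X^*,u^*)$ that minimizes (1) among all admissible relaxed solutions. Its cost is $v$, and $X^*$ is stationary.*

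*Proof:* Take an optimal measure from Proposition 1.4 and disintegrate it as $\mu(dx\times du)=\nu(dx)\,\eta(x,du)$. For $x$ in a Borel set $E_0$ of full $\nu$-measure, $G(x,\cdot)$ is $\eta(x,\cdot)$-integrable. By (4), so is every coordinate of $\Theta(x,\cdot)$. Let $\overline G(x)$ and $\overline\Theta(x)$ be the integrals. They are Borel functions on $E_0$.

For $x\in E_0$, we have $(G,\Theta)(x,u)\in\mathscr K(x)$ for $\eta(x,\cdot)$-a.e. $u$. It follows that $(\overline G(x),\overline\Theta(x))\in\mathscr K(x)$. Otherwise a continuous linear functional would strictly separate this point from the closed convex set $\mathscr K(x)$. Such a functional depends on finitely many coordinates, and integrating it against $\eta(x,\cdot)$ would give a contradiction.

Set $u^*(x)=\sigma(x,\overline G(x),\overline\Theta(x))$ on $E_0$, and let $u^*$ be constant elsewhere. Let $\mu^*$ be the image of $\nu$ under $x\mapsto(x,u^*(x))$. Lemma 3.1 gives

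$$\int c\,d\mu^*\le v,\qquad\int F_i\,d\mu^*\le\lambda_i,\qquad\int Af_k\,d\mu^*=\int Af_k\,d\mu=0. \tag{11}$$

In particular, $\int\psi\,d\mu^*<\infty$ by (4). The relation $\int g\psi\,d\mu^*=0$ is therefore preserved under linear combinations and bounded pointwise limits of functions $g$. By (11) and Condition 1.1(iii), $\int Af\,d\mu^*=0$ for every $f\in\mathscr D$.

Together with (3), this shows that the operator

$$Lf(x)=Af(x,u^*(x))$$

satisfies Condition 2.1. Let $X^*$ be the process given by Theorem 2.3. Then $(X^*,u^*)$ is a strict feedback solution, and $(X^*(s),u^*(X^*(s)))$ has law $\mu^*$ for every $s$. By (11), this solution is admissible and has cost at most $v$. By Proposition 1.4, no admissible solution has cost less than $v$. ∎

## IV. Examples of Controlled Processes

Only the convexity in Condition 3.2 has to be checked, because closedness follows from the other hypotheses. Indeed, let $(z^n,w^n)\in\mathscr K(x)$ converge to $(z,w)$. The corresponding controls $u_n$ have $c(x,u_n)$ bounded, so a subsequence converges to some $u$. Then $G(x,u)\le z$ and $\Theta(x,u)=w$.

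Suppose now that Conditions 1.1 and 1.2 hold and that, for fixed $f$ and $x$, the number $Af(x,u)$ is an affine function of a coefficient $\kappa(x,u)$. Then $\mathscr K(x)$ is an affine image of

$$\{(z,\kappa(x,u)):\ u\in U,\ z\in\mathbb R^{m+1},\ z\ge G(x,u)\},$$

so convexity of these sets implies Condition 3.2. This is the form of the convexity conditions in [4, Section III]. For a diffusion, $\kappa$ consists of the drift and the covariance matrix. For a finite Markov chain it is the rate matrix, and for a jump process it is the jump intensity measure. Models with both diffusion and jumps combine these coefficients.

## V. Concluding Remarks

Each hypothesis has a separate role. Condition 1.2 supplies compactness and integrability, and convexity is used once, to place a barycenter in $\mathscr K(x)$. The construction of the process needs only an algebra of test functions with a point-separating sequence, the sign condition (3), and the equation $\int Lf\,d\nu=0$. The discontinuity of $u^*$ causes no difficulty, because $Lf$ enters (10) only through $L^1(\nu)$ norms.

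As in [4], a solution is required only to be progressively measurable. Neither the Markov property nor regularity of the paths of $X^*$ is asserted. The other cost criteria studied in [5] are not treated here.
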